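\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\a}{\mathbf{a}}
\renewcommand{\b}{\mathbf{b}}
\renewcommand{\c}{\mathbf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}

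\begin{document}

\title{Exact Decay Rate and Gaussian Limit for the\\ Resampling Sensitivity of PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times p$ data matrix with independent entries, where $p/n\to\xi\in(0,1]$. Let $\v$ and $\v^{[k]}$ be its principal component before and after $k$ random entries are resampled. H.~Wang proved that $\langle\v,\v^{[k]}\rangle\to0$ when $k\gg n^{5/3}$. Under the same hypothesis, with no polynomial or logarithmic margin, we find the exact asymptotics of this overlap. Up to sign it is Gaussian with an explicit variance, and all normalized moments converge. In particular
\[
\E\langle\v,\v^{[k]}\rangle^2\sim\frac{\xi^2(1+\sqrt\xi)^2}{4}\,\frac{n^5}{k^3}
\qquad\text{for } n^{5/3}\ll k\ll n^2,
\]
whereas the known bound was $O(n^{5/3}/k)+o(1)$. The mean squared overlap has order $\min(1,n^5/k^3)$ for every $k$, so the condition $k\gg n^{5/3}$ is also necessary for decorrelation. Finally, conditionally on the original data, we show that the new singular vectors are an explicit linear image of a vector that is asymptotically white noise in delocalized directions.
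\end{abstract}

\tableofcontents

\section{Introduction}

A procedure is noise sensitive if refreshing a vanishing fraction of its input decorrelates its output. The notion goes back to Benjamini, Kalai and Schramm \cite{BKS99}, and Chatterjee \cite{Cha14} showed that the top eigenvector of a Gaussian matrix behaves in this way. Bordenave, Lugosi and Zhivotovskiy \cite{BLZ20} found that for Wigner matrices the transition occurs at about $n^{5/3}$ resampled entries. Sparse matrices were treated in \cite{BL22}. Zhu and Kunisky \cite{ZK26} extended the sensitivity statement to all eigenvectors, to variance profiles and to block resampling. For principal component analysis (PCA), Wang \cite{Wan22} proved that the principal component $\v$ and its version $\v^{[k]}$ after $k$ resamplings are asymptotically orthogonal if $k\gg n^{5/3}$, and asymptotically collinear if $k\le n^{5/3-c}$.

These results do not determine how much of the principal component survives past the transition. Their proofs of sensitivity go through the variance of an eigenvalue, which for PCA gives \cite[Section 2.1]{Wan22}
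\begin{equation}\label{eq:old}
\E\langle\v,\v^{[k]}\rangle^2\le C\,\frac{n^{5/3}}{k}+o(1).
\end{equation}
We show that the true order is the cube of $n^{5/3}/k$. We also identify the constant and the limit law throughout the sensitivity regime, up to complete resampling.

The closest quantitative results concern other perturbations. Formulas for mean squared overlaps at the macroscopic scale appear in \cite{ABB14,BBP16,Bou26}. Benigni \cite{Ben20} proved that bulk eigenvectors of a diagonal matrix plus a small independent Wigner matrix have Gaussian entries with an explicit variance profile. Theorem~\ref{thm:white} below is an edge counterpart of his result. Upper bounds on overlaps, up to factors $n^{o(1)}$, are known in the bulk for two deformations of a Wigner matrix \cite{CEHK24}, and at the edge for a Wigner matrix and its minors \cite{BCEHK25}. Like \eqref{eq:old}, the latter bound is inversely proportional to the size of the perturbation. The endpoint $k=np$ of our result amounts to the known Gaussian law of an edge eigenvector in a fixed direction; see \cite{BKYY16}. Our setting has two additional difficulties. The noise is not independent of the matrix it perturbs, and the ratio $k/n^{5/3}$ may diverge arbitrarily slowly.

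\subsection{Model and main results}

Let $X$ be an $n\times p$ matrix with independent real entries, not necessarily identically distributed. Assume that for some $\theta>0$ and all $u>1$,
\begin{equation}\label{eq:model}
X_{i\alpha}=n^{-1/2}x_{i\alpha},\qquad \E x_{i\alpha}=0,\qquad \E x_{i\alpha}^2=1,\qquad
\P(|x_{i\alpha}|>u)\le\theta^{-1}e^{-u^\theta}.
\end{equation}
We take $p\le n$ and $p/n\to\xi\in(0,1]$. This is the model of \cite{Wan22} up to a scalar factor, except that we do not require $p=n$ when $\xi=1$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $X^\top X$, and put $\sigma_j=\sqrt{\lambda_j}$. Choose unit singular vectors with $X\v_j=\sigma_j\u_j$ and $X^\top\u_j=\sigma_j\v_j$ by a fixed measurable rule. Write $\u=\u_1$, $\v=\v_1$ and $\w=(\u,\v)\in\R^{n+p}$. For $k\le np$, let $\mathcal S_k$ be an independent, uniformly random set of $k$ positions. The matrix $X^{[k]}$ agrees with an independent copy of $X$ on $\mathcal S_k$ and with $X$ elsewhere. The same rule applied to $X^{[k]}$ gives $\u^{[k]}$, $\v^{[k]}$ and $\w^{[k]}$.

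The results are expressed through the parameters
\[
r=\sqrt{p/n},\qquad \sigma_+=1+r,\qquad \lambda_+=\sigma_+^2,\qquad
\rho=1-\frac{k}{np},\qquad \tau=1-\rho^2,
\]
\[
\omega_1=1+\rho^2r,\qquad \omega_2=r+\rho^2,\qquad
\Phi_i=\frac{\rho^2\lambda_++\omega_i^2}{p\,\tau^3}\quad(i=1,2).
\]
We write $k\gg n^{5/3}$ for $k/n^{5/3}\to\infty$, and $\mathcal N$ for a standard Gaussian variable.

\begin{theorem}[Overlap under excessive resampling]\label{thm:main}
Assume \eqref{eq:model} and $n^{5/3}\ll k\le np$. Then each of
\[
\frac{|\langle\v,\v^{[k]}\rangle|}{\sqrt{\Phi_1}}\qquad\text{and}\qquad
\frac{|\langle\u,\u^{[k]}\rangle|}{\sqrt{\Phi_2}}
\]
converges to $|\mathcal N|$ in distribution and with all positive moments. In particular, if $n^{5/3}\ll k\ll n^2$, then
\begin{equation}\label{eq:rate}
\E|\langle\v,\v^{[k]}\rangle|\sim\frac{\xi(1+\sqrt\xi)}{\sqrt{2\pi}}\Big(\frac{n^{5/3}}{k}\Big)^{3/2},
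\qquad
\E\langle\v,\v^{[k]}\rangle^2\sim\frac{\xi^2(1+\sqrt\xi)^2}{4}\Big(\frac{n^{5/3}}{k}\Big)^{3},
\end{equation}
and likewise for $\u$.
\end{theorem}

Because the theorem needs no margin above $n^{5/3}$, it determines the order of the overlap for all $k$.

\begin{corollary}\label{cor:all}
There are constants $c,C>0$ such that, for all large $n$ and all $1\le k\le np$,
\[
c\min\Big(1,\frac{n^5}{k^3}\Big)\le\E\langle\v,\v^{[k]}\rangle^2\le C\min\Big(1,\frac{n^5}{k^3}\Big).
\]
Hence $\E|\langle\v,\v^{[k]}\rangle|\to0$ if and only if $k\gg n^{5/3}$. Both statements also hold for $\u$.
\end{corollary}

The second theorem describes where the principal component goes. Define
\begin{equation}\label{eq:B}
B=\begin{pmatrix}\omega_1I_n&-\rho X\\-\rho X^\top&\omega_2I_p\end{pmatrix},
\qquad \Xi=\sqrt{n/\tau}\;B\,\w^{[k]}.
\end{equation}

\begin{theorem}[Conditional law of the resampled component]\label{thm:white}
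Assume \eqref{eq:model} and $n^{5/3}\ll k\le np$. Let $\a\in\R^{n+p}$ be a unit vector, depending on $X$ in any measurable way, with $\|\a\|_\infty\le n^{-1/3}$. Then for every integer $m\ge1$,
\begin{equation}\label{eq:white}
\E\big[\langle\a,\Xi\rangle^{2m}\,\big|\,X\big]\longrightarrow(2m-1)!!\qquad\text{in probability}.
\end{equation}
Consequently, for fixed $c>0$ and any sequence $j\le(1-c)p$,
\begin{equation}\label{eq:profile}
\frac n\tau\cdot\frac{\big(r\tau^2+\rho^2(\lambda_+-\lambda_j)\big)^2}{\rho^2\lambda_j+\omega_1^2}\;
\langle\v_j,\v^{[k]}\rangle^2\longrightarrow\mathcal N^2\qquad\text{in distribution}.
\end{equation}
The same holds for $\langle\u_j,\u^{[k]}\rangle^2$ with $\omega_2$ in place of $\omega_1$.
\end{theorem}

\subsection{High-Level Proof Scheme}

We do not use superconcentration. We first resample each entry independently with probability $k/(np)$, call the result $Y$, and condition on $X$. Then $W=Y-\rho X$ has independent centered entries, and every function of $X$ may be treated as a constant. The conditional variances of $W$ depend on $X$, and we show that this dependence averages out.

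The main tool is an integration by parts formula in $W$ for the resolvent of $Y$, which we apply three times. The first application gives a local law with a loss $n^{o(1)}$. The second removes the loss. The third yields the Gaussian moment recursion. We then return to exactly $k$ resampled entries by showing that each moment is close to a polynomial of low degree in $k$.

Several techniques are borrowed. Cumulant expansions for resolvents come from \cite{KKP96}, and their use in self-improving isotropic estimates from \cite{HKR18}. Obtaining moment bounds without $n^{o(1)}$ losses from loop equations is an idea of \cite{BMP22}. The matrix $B$ is the one suggested by the deterministic equivalent for information-plus-noise matrices \cite{DS07}. The control of a polynomial by its values at integers is due to \cite{EZ64}.

\section{Decay Rate under Excessive Resampling}

This section is heuristic and is not used in the proofs. Let $\widetilde Y=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, and let $\w'$ be its top eigenvector, with norm $\sqrt2$. Then $\rho\widetilde X\w'+\widetilde W\w'\approx\sigma_+\w'$. The entries of $W$ have variance $\tau/n$. If $\w'$ were independent of $W$, then $\widetilde W\w'$ would be $\sqrt{\tau/n}$ times a white noise. The dependence adds the usual Onsager reaction term, which here is $\tau J\w'$ with $J=\diag(rI_n,I_p)$. Since $B=\sigma_+-\tau J-\rho\widetilde X$, we expect $B\w'$ to be $\sqrt{\tau/n}$ times a white noise.

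On the span of $(\u_j,0)$ and $(0,\v_j)$, the determinant of $B$ is $r\tau^2+\rho^2(\lambda_+-\lambda_j)$. At the edge the terms linear in $\tau$ cancel. The squared overlap should therefore have order $(\tau/n)\tau^{-4}\asymp n^5/k^3$. This requires $\tau^2$ to dominate the fluctuation $n^{-2/3}$ of $\lambda_1$, which is exactly the condition $k\gg n^{5/3}$. As $\lambda_+-\lambda_j$ is of order $(j/n)^{2/3}$, the new component spreads over about $k^3/n^5$ old ones.

\section{Discussions}

At $k=np$ we have $\Phi_1=1/p$ and $\Phi_2=1/n$, the values for independent uniform directions. The exponent $3$ in \eqref{eq:rate} is also consistent with the Gaussian unitary ensemble under Ornstein--Uhlenbeck dynamics. There the mean squared overlap is proportional to the time derivative of the covariance of the top eigenvalue \cite{Cha14}, and the covariance of the Airy process decays like the inverse square of time \cite{Wid04}.

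Our results sharpen the sensitivity theorem of \cite{Wan22}. For $k=O(n^{5/3})$ we obtain only the order of the mean squared overlap, and we do not change the stability theorem of that paper. General population covariances are not covered.

\appendix

\section{Notations and Organization}

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\theta$, $\xi$ and quantities declared fixed. They never depend on $n$, $k$ or the test vectors introduced below. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-C})$ for every $C$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-\infty})$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\circ$ is the entrywise product, and $\top$ is the transpose without conjugation.

Put $N=n+p$ and $M=np$. For an $n\times p$ matrix $A$ let $\widetilde A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. Let $\Pi_1$ and $\Pi_2$ project $\mathbb C^N$ onto the first $n$ and the last $p$ coordinates. For an $N\times N$ matrix $A$ let $A^{\rm off}=\Pi_1A\Pi_2+\Pi_2A\Pi_1$. We identify a position $e=(i,\alpha)$ with the pair $\{c,d\}=\{i,n+\alpha\}$. We set $E_e=\e_c\e_d^\top+\e_d\e_c^\top$, and $A_e=A_{cd}$ for symmetric $A$.

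\begin{definition}[Stochastic domination]
We write $U\prec V$, or $U=O_\prec(V)$, if for every $\delta>0$ the inequality $|U|\le n^\delta V$ holds with overwhelming probability, uniformly in all parameters that are not fixed.
\end{definition}

All variables whose expectations we take have second moments bounded by a power of $n$. For them, $U\prec V$ implies $\E|U|\le n^\delta\E V+O(n^{-\infty})$.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:local} proves the conditional local law. Section~\ref{sec:gauss} proves the Gaussian limit and the main results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cumulant expansion and resampling}

\begin{lemma}[Cumulant expansion; cf.\ \cite{KKP96,HKR18}]\label{lem:cum}
Let $w$ be a centered real variable with all moments finite and with cumulants $\kappa_\ell$. Let $F$ be smooth with bounded derivatives. For fixed $\ell_0\ge1$ and any $\delta>0$,
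\begin{align*}
\Big|\E\,wF(w)-\sum_{\ell=1}^{\ell_0}\frac{\kappa_{\ell+1}}{\ell!}\E F^{(\ell)}(w)\Big|
&\lesssim\E|w|^{\ell_0+2}\sup_{|x|\le\delta}|F^{(\ell_0+1)}(x)|\\
&\quad+\|F^{(\ell_0+1)}\|_\infty\big(\E|w|^{2\ell_0+4}\,\P(|w|>\delta)\big)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
The left side vanishes for polynomials of degree at most $\ell_0$, by the moment--cumulant relation. Subtract the Taylor polynomial of $F$ at $0$, and use $|\kappa_\ell|\lesssim\E|w|^\ell$ and H\"older's inequality.
\end{proof}

We apply this to one matrix entry at a time, with $\delta=n^{-2/5}$. The derivatives of $F$ will be bounded by powers of $n$, so the last term always contributes $O(n^{-\infty})$.

\begin{lemma}\label{lem:hoeff}
Let $F,F'$ be bounded functions of $X$ with values in a Euclidean space. There are coefficients $c_d$, bilinear in $(F,F')$ and nonnegative if $F=F'$, such that $\sum_d|c_d|\le\|F\|_{L^2}\|F'\|_{L^2}$ and
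\[
\E\langle F(X),F'(X^{[j]})\rangle=\sum_{d=0}^Mc_d\,\varpi_d(j),\qquad
\varpi_d(j)=\prod_{i=0}^{d-1}\Big(1-\frac j{M-i}\Big).
\]
On the integers $0\le j\le M$, the function $\varpi_d$ is nonincreasing and $0\le\varpi_d(j)\le e^{-jd/M}$.
\end{lemma}

\begin{proof}
Use the orthogonal Hoeffding decomposition $F=\sum_TF_T$, where $F_T$ depends on the entries in $T$ and integrates to zero in each of them. Given $\mathcal S_j$, the expectation of $\langle F_T(X),F'_{T'}(X^{[j]})\rangle$ vanishes unless $T=T'$ and $T\cap\mathcal S_j=\emptyset$. The latter event has probability $\varpi_{|T|}(j)$. Take $c_d=\sum_{|T|=d}\E\langle F_T(X),F'_T(X)\rangle$.
\end{proof}

\subsection{Tools from random matrix theory}

In this subsection $Y$ is any matrix satisfying \eqref{eq:model}, and singular values and vectors refer to $Y$. Let $G(z)=(\widetilde Y-z)^{-1}$. Define $\m=(m_c)\in\R^N$ by $m_c=-1$ for $c\le n$ and $m_c=-1/r$ for $c>n$. The next lemma lists the facts about sample covariance matrices that we import.

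\begin{lemma}\label{lem:rmt}
Fix $C>1$ and $c_0>0$.
\begin{enumerate}
\item[(i)] If $|\re z-\sigma_+|\le Cn^{-2/3}$ and $C^{-1}n^{-2/3}\le|\im z|\le1$, then
\[
\max_{c,d}|G_{cd}(z)-m_c\delta_{cd}|\prec|\im z|^{1/2}.
\]
\item[(ii)] The variable $n^{2/3}|\sigma_1-\sigma_+|$ is $O_\prec(1)$, and each of its moments is bounded uniformly in $n$.
\item[(iii)] $\lim_{\delta\downarrow0}\limsup_{n}\P(\sigma_1-\sigma_2\le\delta n^{-2/3})=0$.
\item[(iv)] $\|\u_j\|_\infty+\|\v_j\|_\infty\prec n^{-1/2}$ for $j\le(1-c_0)p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Sources]
Part (i) is trivial when $|\im z|$ is bounded below. Otherwise it follows from the local law at the upper edge \cite[Theorem 3.14]{KY17}, with $\Sigma=I$ and spectral parameter $z^2$. In our range, that law approximates $G$ entrywise within $O_\prec(n^{-1/3})$ by $\diag(\mu_1I_n,\mu_2I_p)$, where $\mu_1=-(z+r^2\mu_2)^{-1}$ and $\mu_2=-(z+\mu_1)^{-1}$. These functions are $\frac12$-H\"older near $\sigma_+$, where they equal $-1$ and $-1/r$.

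Part (iv) and the first claim of (ii) are delocalization and rigidity \cite[Theorems 2.8 and 2.10]{BEKYY14}. For Gaussian entries, \cite[Theorem 2]{LR10} gives $\P(n^{2/3}|\lambda_1-\lambda_+|>x)\lesssim e^{-cx}$ for $x\le n^{2/3}$. The comparison theorem \cite[Theorem 1.1]{PY14}, which is uniform in $x$, transfers this to $Y$ with an additive error $O(n^{-c})$. Together with rigidity, this bounds every moment. Part (iii) follows from the joint convergence of the top eigenvalues \cite[Corollary 1.2]{PY14}, since the limiting points are almost surely distinct \cite{RRV11}.
\end{proof}

Let $|G|=(G^*G)^{1/2}$. If $\im z>0$ and $y\le\sigma_1$, then $|y-z|\le(\re z-y)+2(\sigma_1-\re z)_++\im z$. Dividing by $|y-z|^2$ gives
\[
|G|\le-\re G+\big(1+2(\sigma_1-\re z)_+/\im z\big)\im G.
\]
Hence, in the range of Lemma~\ref{lem:rmt}(i),
\begin{equation}\label{eq:absG}
\max_c|G(z)|_{cc}\prec1.
\end{equation}

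From now on, unless stated otherwise, $z=\sigma_++n^{-2/3}\zeta$ with $\zeta\in\mathbb C\setminus\R$ fixed. Put $\partial_e=\partial/\partial Y_e$, so that $\partial_eG=-GE_eG$, and define
\[
s_i=\frac1n\Tr\Pi_iG,\qquad S=S(\zeta)=\frac{n^{1/3}}2(s_1+s_2+\sigma_+).
\]
The partial traces of $(\widetilde Y-z)G=I$ give $1+zs_1=n^{-1}\sum_eY_eG_e=r^2+zs_2$. Therefore
\begin{equation}\label{eq:s12}
s_1=-1+n^{-1/3}S+O(n^{-2/3}),\qquad s_2=-r+n^{-1/3}S+O(n^{-2/3}).
\end{equation}
We have $\partial_eS=-n^{-2/3}(G^2)_e$. By Lemma~\ref{lem:rmt}(i) and the Ward identity $\|G\e_c\|^2=\im G_{cc}/\im z$, for fixed $\ell\ge1$,
\begin{equation}\label{eq:edge}
|G_{cd}-m_c\delta_{cd}|\prec n^{-1/3},\qquad\|G\e_c\|\prec n^{1/6},\qquad|S|\prec1,\qquad|\partial_e^\ell S|\prec n^{-1/3}.
\end{equation}

Suppose that one entry $Y_e$ is shifted by $x$, with $|x|\le2n^{-2/5}$. We call this a \emph{small shift}. The new resolvent is $\widehat G=G-xGE_e\widehat G=G-x\widehat GE_eG$. So \eqref{eq:edge} holds simultaneously for all small shifts. Moreover, with overwhelming probability, $\|\widehat G\mathbf y\|_\infty\le2\|G\mathbf y\|_\infty$ for all small shifts and all vectors $\mathbf y$.

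\begin{lemma}\label{lem:S}
For fixed $\zeta$ and $q$ we have $\|S(\zeta)\|_{L^q}\lesssim1$.
\end{lemma}

\begin{proof}
Let $q\ge2$ be an integer and $\varphi=S^{q-2}\bar S^q$. Every term of $\partial_e^2G_e$ contains an off-diagonal entry of $G$. Thus $\partial_e^2(G_e\varphi)\prec n^{-1/3}$, also after a small shift. Lemma~\ref{lem:cum} with $\ell_0=1$, applied to $n^{-1}\sum_e\E[Y_eG_e\varphi]$, gives
\[
\E[(1+zs_1+s_1s_2)\varphi]=n^{-2}\sum_e\E[G_e\partial_e\varphi-G_e^2\varphi]+O_\prec(n^{-5/6}).
\]
By \eqref{eq:s12}, $1+s_1(z+s_2)=n^{-2/3}\big(S^2+O(1+|S|)\big)$. Since $\|G\|\lesssim n^{2/3}$, Cauchy--Schwarz and the Ward identity give
\[
n^{-2}\sum_e\big(|G_e|^2+|G_e||\partial_eS|\big)\lesssim n^{-2}\Tr G^*G\lesssim n^{-2/3}|S|.
\]
It follows that $\E|S|^{2q}\lesssim\E(1+|S|)^{2q-1}$, and H\"older's inequality finishes the proof.
\end{proof}

\section{Proofs for the Conditional Local Law}\label{sec:local}

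In this section and in Section~\ref{sec:recursion}, $Y$ is obtained from $X$ by resampling each entry independently with probability $1-\rho=k/M$. It has the same law as $X$. The quantities $G$, $S$ and $\partial_e$ refer to $Y$, while $\lambda_j$ and $\sigma_j$ refer to $X$. Put $\eps=(\tau n^{1/3})^{-1}$. Then $\eps\asymp n^{5/3}/k$, and
\begin{equation}\label{eq:scal}
\eps\tau=n^{-1/3},\qquad\eps\ge n^{-1/3},\qquad\sqrt{\tau/n}=n^{-2/3}\eps^{-1/2}.
\end{equation}
All estimates in this section are uniform over those $k$ for which $\eps\le1$.

\subsection{Conditional noise and test vectors}

Given $X$, the entries of $W=Y-\rho X$ are independent and centered. Their conditional variance is $(1-\rho)(1+\rho x_e^2)/n$, and $W_e=(1-\rho)X_e$ when $e$ is not resampled. Hence their conditional cumulants satisfy
\begin{equation}\label{eq:kappa}
\kappa_2(e)=\frac\tau n(1+Z_e),\quad Z_e:=\frac{\rho(x_e^2-1)}{1+\rho},\qquad
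|\kappa_\ell(e)|\lesssim\E\big[|W_e|^\ell\,\big|\,X\big]\prec\tau n^{-\ell/2}.
\end{equation}
The $Z_e$ are independent and centered, with bounded moments of every order. Truncation and the scalar and matrix Bernstein inequalities \cite{Tro12} give
\begin{equation}\label{eq:Z}
\max_e|Z_e|\prec1,\qquad\|\widetilde Z\m\|_\infty\prec\sqrt n,\qquad\|\widetilde Z\|\prec\sqrt n.
\end{equation}
We also use Schur's inequality $\|A\circ(U^\top V)\|\le\|A\|\max_c\|U\e_c\|\max_d\|V\e_d\|$. It follows by writing $U^\top V$ as a sum of rank one matrices and applying Cauchy--Schwarz. Take $(U,V)=(|G|^{1/2},|G|^{-1/2}G)$ and $(U,V)=(G,G)$. Then \eqref{eq:absG} and \eqref{eq:edge} yield
\begin{equation}\label{eq:schur}
\|\widetilde Z\circ G\|\prec n^{1/2},\qquad\|\widetilde Z\circ G^2\|\prec n^{5/6}.
\end{equation}

Direct computation shows that, with $J=\diag(rI_n,I_p)$,
\begin{equation}\label{eq:omega}
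B=\sigma_+-\tau J-\rho\widetilde X,\qquad\omega_1\omega_2=\rho^2\lambda_++r\tau^2.
\end{equation}
Let $\mathcal G=\mathcal G_k$ be the event $\{\lambda_1\le\lambda_++r\tau^2/2\}$.

\begin{lemma}\label{lem:B}
On $\mathcal G$ the matrix $B$ is positive definite, and
\[
\|B\|\lesssim1,\qquad\|B^{-1}\|\lesssim\tau^{-2},\qquad\|B^{-1}\e_c\|\prec\tau^{-1/2},\qquad\|B^{-1}\e_c\|_\infty\prec1.
\]
\end{lemma}

\begin{proof}
Let $\omega=\sqrt{\omega_1\omega_2}$ and $\Omega=\diag(\omega_1I_n,\omega_2I_p)$. Then $B=\omega^{-1}\Omega^{1/2}(\omega-\rho\widetilde X)\Omega^{1/2}$, and $\omega_1,\omega_2\asymp1$. Put $z_*=\sigma_++\mathrm i\tau^2$. We claim that on $\mathcal G$ every eigenvalue $y$ of $\widetilde X$ satisfies
\[
\omega-\rho y\gtrsim|y-z_*|.
\]
If $y\ge\sigma_+$, then $\omega^2-\rho^2y^2\ge r\tau^2/2$ and $y-\sigma_+\lesssim\tau^2$, which suffices. If $y<\sigma_+$, then $\omega-\rho y\gtrsim\tau^2+\rho(\sigma_+-y)$ by \eqref{eq:omega}. This suffices too, since $|y|\lesssim1$ and either $\rho\ge1/2$ or $\tau\ge3/4$.

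Positivity and the first two bounds follow. Let $G^X=(\widetilde X-z_*)^{-1}$. Since $\tau^2\ge n^{-2/3}$, Lemma~\ref{lem:rmt}(i) and \eqref{eq:absG} give
\[
\|B^{-1}\e_c\|^2\lesssim\tau^{-2}\im G^X_{cc}\prec\tau^{-1},\qquad(B^{-1})_{cc}\lesssim|G^X|_{cc}\prec1.
\]
Every entry of a positive definite matrix is bounded by its largest diagonal entry.
\end{proof}

\begin{definition}[Test vectors]
A \emph{test vector} is a vector in $\R^N$ that is a measurable function of $X$ and vanishes off $\mathcal G$. A test vector $\a$ with $\|\a\|\le1$ is \emph{admissible} if $\|\a\|_\infty\le\sqrt\tau$, and \emph{flat} if $\|\a\|_\infty\le n^{-1/3}$.
\end{definition}

Flat vectors are admissible. For a test vector $\c$, set $\c^\sharp=\tau^2B^{-1}\c$ on $\mathcal G$ and $\c^\sharp=0$ elsewhere. By Lemma~\ref{lem:B},
\begin{equation}\label{eq:sharp}
\|\c^\sharp\|\lesssim\|\c\|,\qquad\|\c^\sharp\|_\infty\prec\tau^{3/2}\|\c\|.
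\end{equation}
For test vectors $\a,\b$ define the following functions of $\zeta$:
\[
D_{\a\b}=\frac{n^{1/3}}\tau\,\a^\top(BGB+B)\b,\qquad\g_\b=\sqrt\eps\,GB\b,\qquad h_{\a\b}=-\a^\top GB\b.
\]
Thus $D$ is a normalized error in the approximation $G\approx-B^{-1}$. The Ward identity and \eqref{eq:scal} give the exact relations
\begin{gather}
\|\g_\b\|^2=\frac{\im D_{\b\b}}{\im\zeta},\qquad
h_{\c\b}=-\eps^{-1/2}\c^\top\g_\b=\c^\top\b-\eps D_{\c^\sharp\b},\qquad
\sqrt{\tau/n}\,G\c=\eps\,\g_{\c^\sharp},\label{eq:id}\\
\partial_e\g_\b=-GE_e\g_\b,\qquad\partial_eD_{\a\b}=-n^{2/3}\g_\a^\top E_e\g_\b.\label{eq:der}
\end{gather}

For deterministic $\Lambda\in[1,n^2]$, let $\mathrm P(\Lambda)$ be the statement that $D_{\a\b}(\zeta)\prec\Lambda$ for each fixed $\zeta$, uniformly in admissible $\a,\b$. By homogeneity it extends to test vectors satisfying
\begin{equation}\label{eq:almost}
\|\b\|+\tau^{-1/2}\|\b\|_\infty\prec1.
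\end{equation}
By \eqref{eq:sharp}, these include $\c^\sharp$ whenever $\|\c\|\prec1$. Since $\|G\|\lesssim n^{2/3}$, the statement $\mathrm P(n^2)$ holds trivially.

\begin{lemma}\label{lem:cons}
Assume $\mathrm P(\Lambda)$. Let $\b,\c$ be test vectors such that \eqref{eq:almost} holds and $\|\c\|\prec1$. Then
\[
\|\g_\b\|\prec\Lambda^{1/2},\qquad|\c^\top\g_\b|\prec\sqrt\eps\,\Lambda^{2/3},\qquad
\|\g_\b+\sqrt\eps\,\b\|_\infty\prec n^{-1/2}\Lambda,\qquad\|\g_\b\|_\infty\prec n^{1/6}.
\]
\end{lemma}

\begin{proof}
The first bound is immediate from \eqref{eq:id}. So is $|h_{\c\b}|\prec\min(1+\eps\Lambda,\eps^{-1/2}\Lambda^{1/2})$. This is at most $1+\Lambda^{2/3}$, because $\min(x,y)\le x^{1/3}y^{2/3}$, and the second bound follows. Next, $(\g_\b+\sqrt\eps\,\b)(c)=n^{-1/2}D_{\a\b}$ for $\a=\sqrt\tau B^{-1}\e_c\one_{\mathcal G}$, and this vector satisfies \eqref{eq:almost} by Lemma~\ref{lem:B}. Finally, $|\g_\b(c)|\le\|G\e_c\|\,\|B\b\|\prec n^{1/6}$.
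\end{proof}

\subsection{Integration by parts}

\begin{lemma}\label{lem:ibp}
Fix $m\ge0$ and nonreal $\zeta,\zeta_1,\dots,\zeta_m$. Let $\a,\b,\a_l,\b_l$ be admissible, and put $D_l=D_{\a_l\b_l}(\zeta_l)$. Let $H$ be a fixed smooth function, bounded together with each derivative, of finitely many variables $\im S(\zeta')$ with $\zeta'$ fixed. Put $\varphi=H\prod_{l=1}^mD_l$, and define $\mathcal R$ by
\begin{equation}\label{eq:ibp}
\E[D_{\a\b}\varphi]=\E\Big[\Big((S+\eps\zeta)h_{\a\b}-\sqrt{\tfrac\tau n}\,\a^\top G^{\rm off}\g_\b\Big)\varphi\Big]
+\sqrt{\tfrac\tau n}\sum_e\E\big[\a^\top E_e\g_\b\,\partial_e\varphi\big]+\mathcal R.
\end{equation}
\begin{enumerate}
\item[(a)] If $\mathrm P(\Lambda)$ holds, then $|\mathcal R|\prec\Lambda_1\E\widehat D^m$, where $\Lambda_1=\Lambda^{1-1/200}$ and $\widehat D=\Lambda_1+\sum_l|D_l|$.
\item[(b)] If $\mathrm P(1)$ holds and all the vectors are flat, then $|\mathcal R|\prec n^{-1/12}$.
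\end{enumerate}
\end{lemma}

\begin{proof}
We treat both cases together, with $\Lambda=1$ in case (b). Say that a random variable has \emph{size} $\mathcal E$ if it is
\[
O_\prec\Big(\mathcal E\sum_{0\le i\le\min(m,21)}\Lambda^i\widehat D^{m-i}\Big).
\]
Thus, to compute a size, one drops the undifferentiated factors $D_l$ and divides each differentiated one by $\Lambda$. At most $21$ derivatives will occur. Call a term \emph{negligible} if it has size $\Lambda^{5/6}$ in case (a) and size $n^{-1/12}$ in case (b). Since $\Lambda^{i+5/6}\le\Lambda_1^{i+1}$ for $i\le21$, it suffices to write $\mathcal R$ as the expectation of a negligible term plus $O(n^{-\infty})$.

Write $\g=\g_\b(\zeta)$. Let $\g',\g''$ denote any of the vectors $\g$, $\g_{\a_l}(\zeta_l)$ and $\g_{\b_l}(\zeta_l)$. Set
\[
\mu=\min\big(n^{-1/6},\ n^{-1/6}\Lambda^{-1/2}+n^{-1/2}\Lambda^{1/2}\big)\ \text{ in case (a)},\qquad
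\mu=n^{-1/3}\ \text{ in case (b)}.
\]
Then $n^{-1/2}\le\mu\le n^{-1/6}$. By Lemma~\ref{lem:cons} and the inequality $\min(n^{-1/2}\Lambda,n^{1/6})\le n^{-1/6}\Lambda^{1/2}$,
\begin{equation}\label{eq:g}
\|\g'\|\prec\Lambda^{1/2},\qquad\|\g'\|_\infty\prec\mu\Lambda^{1/2},\qquad\sqrt\tau\,|\c^\top\g|\prec n^{-1/6}\Lambda^{2/3},
\end{equation}
for every test vector $\c$ with $\|\c\|\prec1$. Terms of size $n^{1/6}\mu\Lambda^{1/2}$ or $n^{-1/6}\Lambda^{2/3}$ are negligible.

\paragraph{Step 1: the main terms.}
By \eqref{eq:omega}, $BG+I=(B+\widetilde Y-z)G=(\widetilde W-\tau J-n^{-2/3}\zeta)G$. Hence
\begin{equation}\label{eq:start}
D_{\a\b}=\sqrt{n/\tau}\sum_eW_e\,\a^\top E_e\g-\sqrt{n\tau}\,\a^\top J\g+\eps\zeta h_{\a\b}.
\end{equation}
Multiply by $\varphi$. Apply Lemma~\ref{lem:cum} with $\ell_0=20$ to each $W_e$, conditionally on $X$ and on the other entries of $Y$. The part $\tau/n$ of $\kappa_2(e)$ produces
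\[
\sqrt{\tau/n}\sum_e\big(\a^\top E_e\g\,\partial_e\varphi-\a^\top E_eGE_e\g\,\varphi\big).
\]
We have $\sum_eE_eGE_e=n\diag(s_2I_n,s_1I_p)+G^{\rm off}$. By \eqref{eq:s12},
\[
-\sqrt{n\tau}\,\a^\top\diag(s_2I_n,s_1I_p)\g=\sqrt{n\tau}\,\a^\top J\g+Sh_{\a\b}+O(n^{-1/6}\|\g\|).
\]
The term with $J$ cancels the one in \eqref{eq:start}, and the error is negligible. This gives the explicit terms of \eqref{eq:ibp}. We show that all other terms are negligible.

\paragraph{Step 2: the fluctuating part of the variance.}
This part is $\sqrt{\tau/n}\sum_eZ_e\,\a^\top E_e\,\partial_e(\g\varphi)$.

Suppose first that the derivative acts on $\g$. Write $(G_{cc})_c=\m+\boldsymbol\delta$, so that $\|\boldsymbol\delta\|\prec n^{1/6}$. Then
\[
\sum_eZ_eE_eGE_e=\diag(\widetilde Z\m)+\diag(\widetilde Z\boldsymbol\delta)+\widetilde Z\circ G.
\]
The first matrix contributes $\sqrt\tau\,\c^\top\g$, where $\c=n^{-1/2}(\widetilde Z\m)\circ\a$ is a test vector with $\|\c\|\prec1$. This is negligible by \eqref{eq:g}. The second contributes at most $n^{-1/2}\|\widetilde Z\|\|\boldsymbol\delta\|\|\a\circ\g\|\prec n^{1/6}\mu\Lambda^{1/2}$. By \eqref{eq:schur}, the third contributes
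\[
T_0=\sqrt{\tau/n}\,\a^\top(\widetilde Z\circ G)\g\prec\sqrt{\tau\Lambda},
\]
which is enough in case (a). In case (b), let $\c_d=(\widetilde Z\e_d)\circ\a$, a test vector with $\|\c_d\|\prec1$. By \eqref{eq:id} and Lemma~\ref{lem:cons},
\[
T_0=\eps\sum_d\g(d)\,\g_{\c_d^\sharp}(d)=-\sum_d\eps^{3/2}\c_d^\sharp(d)\,\g(d)+O_\prec(\eps).
\]
By \eqref{eq:sharp}, $\eps^{3/2}\c_d^\sharp(d)\prec n^{-1/2}$. These numbers therefore form a test vector of norm $O_\prec(1)$, and Lemma~\ref{lem:cons} gives $T_0\prec\sqrt\eps$. Thus $T_0\prec\min(\sqrt\tau,\sqrt\eps)\le n^{-1/12}$.

Suppose next that the derivative acts on $H$. We obtain bounded multiples of terms
\[
\sqrt{\tau/n}\,n^{-2/3}\a^\top(\widetilde Z\circ G'^2)\g,
\]
where $G'$ is the resolvent at some $\zeta'$ or $\bar\zeta'$. By \eqref{eq:schur} their size is $n^{-1/3}\Lambda^{1/2}$.

Suppose finally that the derivative acts on $D_l$. By \eqref{eq:der} we obtain two terms, each with a size of the form
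\[
\mathcal E=\eps^{-1/2}\Lambda^{-1}\big|(\a\circ\g')^\top\widetilde Z\,(\g\circ\g'')\big|.
\]
In case (b), Lemma~\ref{lem:cons} and $\eps\ge n^{-1/3}$ give $\|\a\circ\g'\|\prec\sqrt\eps\,n^{-1/3}$. Also $\|\g\circ\g''\|\prec n^{-1/3}$, so $\mathcal E\prec n^{-1/6}$. In case (a), bounding the entries of $Z$ gives $\mathcal E\prec n^{1/6}\Lambda^{1/2}$. This is at most $\Lambda^{5/6}$ if $\Lambda\ge n^{1/2}$. If $\Lambda<n^{1/2}$, write $\g'=-\sqrt\eps\,\b'+\mathbf d$ with $\b'$ admissible and $\|\mathbf d\|_\infty\prec n^{-1/2}\Lambda$. Use the entrywise bound on $Z$ for the first part and the operator norm for the second. This gives
\[
\mathcal E\prec1+n^{1/6}\mu\Lambda\le1+\Lambda^{1/2}+n^{-1/3}\Lambda^{3/2}\lesssim\Lambda^{5/6}.
\]

\paragraph{Step 3: higher cumulants.}
For $2\le\ell\le20$ we must estimate
\begin{equation}\label{eq:high}
\sum_{(c,d)}\sqrt{n/\tau}\,\kappa_{\ell+1}(e)\,\a(c)\,\partial_e^\ell\big(\g(d)\varphi\big).
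\end{equation}
The sum is over ordered pairs for which $e=\{c,d\}$ is a position. By \eqref{eq:kappa}, $\sqrt{n/\tau}\,\kappa_{\ell+1}(e)\prec\sqrt\tau\,n^{-\ell/2}$.

Put $\gamma_c=n^{-1/2}+\Lambda^{-1/2}\sum_{\g'}|\g'(c)|$, so that $\|\gamma\|\prec1$ and $\|\gamma\|_\infty\prec\mu$. Let $F$ be one of the variables $D_l/\Lambda$ or $\im S(\zeta')$. By \eqref{eq:edge} and \eqref{eq:der}, for fixed $i\ge1$,
\begin{equation}\label{eq:env}
|\partial_e^i\g(d)|\prec\Lambda^{1/2}(\gamma_c+\gamma_d),\qquad
|\partial_eF|\prec n^{2/3}\gamma_c\gamma_d,\qquad
|\partial_e^iF|\prec n^{2/3}(\gamma_c+\gamma_d)^2.
\end{equation}
Expand \eqref{eq:high} by the product and chain rules. Let $j$ be the number of differentiated factors $F$ in a term.

Let $j=0$. Since $\sum_{c,d}|\a(c)|(\gamma_c+\gamma_d)\prec n$, the size is $n^{1-\ell/2}\Lambda^{1/2}$. This is negligible for $\ell\ge3$. For $\ell=2$ we use
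\[
\partial_e^2\g(d)=2m_cm_d\,\g(d)+O_\prec\big(n^{-1/3}\Lambda^{1/2}(\gamma_c+\gamma_d)\big).
\]
The error has size $n^{-1/3}\Lambda^{1/2}$. The main term is $\sqrt\tau\,\c^\top\g\,\varphi$, where $\c$ is a test vector with $|\c(d)|\prec n^{-1}\|\a\|_1\lesssim n^{-1/2}$. It is negligible by \eqref{eq:g}.

Let $j\ge1$. By \eqref{eq:env}, the size is a bounded sum of expressions
\[
\Lambda^{1/2}n^{-\ell/2+2j/3}\,\Sigma_i,\qquad
\Sigma_i=\sum_c|\a(c)|\gamma_c^{2j+1-i}\sum_d\gamma_d^i,\qquad0\le i\le2j+1.
\]
Cauchy--Schwarz and $\mu\ge n^{-1/2}$ give
\[
\Sigma_0\prec n\mu^{2j},\qquad\Sigma_i\prec n^{1/2}\mu^{2j-1}\ \ (i\ge1),\qquad\Sigma_i\prec\mu^{2j-2}\ \ (2\le i\le2j).
\]
There are three cases.
\begin{itemize}
\item If $\ell=j$, then each $F$ is differentiated once and $\g(d)$ is not differentiated. So $i=j+1$ and $j\ge2$, and the size is $\Lambda^{1/2}n^{j/6}\mu^{2j-2}$.
\item If $\ell\ge j+1$ and $i\ge1$, the size is $\Lambda^{1/2}n^{j/6}\mu^{2j-1}$.
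\item If $i=0$, then $\g(d)$ is differentiated, and each of the $j$ factors is differentiated at least twice. So $\ell\ge2j+1$, and the size is $\Lambda^{1/2}n^{1/2-j/3}\mu^{2j}$.
\end{itemize}
Since $\mu\le n^{-1/6}$, each of these is at most $n^{1/6}\mu\Lambda^{1/2}$.

\paragraph{Step 4: the remainder.}
With overwhelming probability, the supremum in Lemma~\ref{lem:cum} ranges over small shifts of $Y_e$. These preserve \eqref{eq:edge} and the bound on $\|\g'\|_\infty$. So each differentiated factor $F$ remains $O_\prec(n^{2/3}\mu^2)=O_\prec(n^{1/3})$. In particular a small shift changes $D_l$ by $O_\prec(n^{-1/15}\Lambda)$, which is $O_\prec(\Lambda_1)$ because $\Lambda\le n^2$. The undifferentiated factors thus remain $O_\prec(\widehat D)$. By \eqref{eq:kappa}, the remainder has size
\[
\sqrt{n/\tau}\cdot n^2\cdot\tau n^{-11}\cdot\Lambda^{1/2}n^{21/3}\le n^{-3/2}\Lambda^{1/2}.\qedhere
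\]
\end{proof}

The sum over $e$ in \eqref{eq:ibp} can be evaluated exactly. Let primes denote evaluation at $\zeta'$. By \eqref{eq:scal}, \eqref{eq:id} and \eqref{eq:der},
\begin{align}
\sqrt{\tfrac\tau n}\sum_e\a^\top E_e\g_\b\,\partial_eD'_{\c\mathbf d}
&=\sum_{i=1}^2\Big(h'_{\Pi_i\a,\c}\;\g_\b^\top\Pi_{3-i}\g'_{\mathbf d}+h'_{\Pi_i\a,\mathbf d}\;\g_\b^\top\Pi_{3-i}\g'_\c\Big),\label{eq:sumD}\\
\sqrt{\tfrac\tau n}\sum_e\a^\top E_e\g_\b\,\partial_eS'
&=-\sqrt{\tfrac\tau n}\,n^{-2/3}\,\a^\top(G'^2)^{\rm off}\g_\b.\label{eq:sumS}
\end{align}

\subsection{The local law}

\begin{proposition}\label{prop:local}
The statement $\mathrm P(1)$ holds. Moreover, for fixed $\zeta$ and $q$, uniformly in flat $\a,\b$,
\begin{equation}\label{eq:moment}
\|D_{\a\b}(\zeta)\|_{L^q}\lesssim1.
\end{equation}
If $\eps\to0$, then for $i=1,2$, uniformly in flat $\a$,
\begin{equation}\label{eq:conv}
h_{\Pi_i\a,\a}-\|\Pi_i\a\|^2\to0\quad\text{and}\quad\sqrt{\tau/n}\,\|G\Pi_i\a\|\to0\quad\text{in }L^q.
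\end{equation}
\end{proposition}

\begin{proof}
Let $\a,\b$ be admissible. Put $D=D_{\a\b}(\zeta)$ and $\c_i=(\Pi_i\a)^\sharp$, and define
\begin{align*}
\mathfrak g&=\|\g_\a\|+\|\g_\b\|,&\mathfrak h&=\sum_i\big(|h_{\Pi_i\a,\a}|+|h_{\Pi_i\a,\b}|\big),\\
\mathfrak k&=\sqrt{\tau/n}\sum_i\|G\Pi_i\a\|,&U&=\sum_i\big(|D_{\c_i\a}|+|D_{\c_i\b}|+|D_{\c_i\c_i}|\big).
\end{align*}
By \eqref{eq:id}, $\|G\|\lesssim n^{2/3}$ and $\min(x,y)\le x^{1/3}y^{2/3}$,
\begin{equation}\label{eq:interp}
\mathfrak h\lesssim\min(1+\eps U,\eps^{-1/2}\mathfrak g)\le1+U^{1/3}\mathfrak g^{2/3},\qquad
\mathfrak k\lesssim\min(\eps U^{1/2},\eps^{-1/2})\le U^{1/6}.
\end{equation}
Apply \eqref{eq:ibp} and \eqref{eq:sumD} with $\varphi=D^{q-1}\bar D^q$, where $q\ge1$ is an integer and $\bar D=D_{\a\b}(\bar\zeta)$. We get
\begin{equation}\label{eq:rec}
\E|D|^{2q}\lesssim\E\Big[\big((1+|S|)\mathfrak h+\mathfrak k\mathfrak g\big)|D|^{2q-1}+\mathfrak h\mathfrak g^2|D|^{2q-2}\Big]+|\mathcal R|.
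\end{equation}

\paragraph{Step 1: proof of $\mathrm P(1)$.}
Assume $\mathrm P(\Lambda)$. Then $U\prec\Lambda$ and $\mathfrak g\prec\Lambda^{1/2}$, so $\mathfrak h+\mathfrak k\mathfrak g\prec\Lambda^{2/3}$ by \eqref{eq:interp}. Lemma~\ref{lem:ibp}(a) and \eqref{eq:rec} give
\[
\E|D|^{2q}\prec\Lambda_1\E(\Lambda_1+|D|)^{2q-1}.
\]
Hence $\|D\|_{L^{2q}}\prec\Lambda_1$ for every fixed $q$, and Markov's inequality gives $\mathrm P(\Lambda^{1-1/200})$. Starting from $\mathrm P(n^2)$, finitely many iterations yield $\mathrm P(n^\delta)$ for any given $\delta>0$. This is $\mathrm P(1)$.

\paragraph{Step 2: removing the factor $n^{o(1)}$.}
Let $\Gamma=1+\sup\|D_{\a\b}(\zeta)\|_{L^{2q}}$, where the supremum is over flat $\a,\b$. It is finite for each $n$. For flat $\a,\b$ we have $\|\mathfrak g^2\|_{L^{2q}}\lesssim\Gamma$ by \eqref{eq:id}. We claim that
\begin{equation}\label{eq:hk}
\|\mathfrak h\|_{L^{3q}}\lesssim\Gamma^{2/3},\qquad\|\mathfrak k\|_{L^{4q}}\lesssim\Gamma^{1/6}.
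\end{equation}

Suppose that $\tau\le n^{-1/4}$. Then $\|\c_i\|\lesssim1$ and $\|\c_i\|_\infty\prec n^{-3/8}$ by \eqref{eq:sharp}. So, with overwhelming probability, $\c_i$ equals a constant multiple of a flat vector. Hence $\|U\|_{L^{2q}}\lesssim\Gamma$, and \eqref{eq:interp} gives \eqref{eq:hk}.

Suppose that $\tau>n^{-1/4}$. Then $\eps U\prec n^{-1/12}$ by Step 1. Since $\mathfrak h\lesssim1+\eps U$ and $\mathfrak k\lesssim\sqrt{\eps U}$, \eqref{eq:hk} holds again.

Now apply H\"older's inequality in \eqref{eq:rec}. Use \eqref{eq:hk}, the bound $\|S\|_{L^{6q}}\lesssim1$ of Lemma~\ref{lem:S}, and Lemma~\ref{lem:ibp}(b). The result is $(\Gamma-1)^{2q}\lesssim\Gamma^{2q-1/3}$. So $\Gamma\lesssim1$, which is \eqref{eq:moment}.

In both cases we now have $\|\eps U\|_{L^{2q}}\lesssim\eps+n^{-1/13}$. By \eqref{eq:id}, this implies \eqref{eq:conv}.
\end{proof}

\section{Proofs for the Gaussian Limit}\label{sec:gauss}

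From now on $k\gg n^{5/3}$, so $\eps\to0$.

\subsection{The moment recursion}\label{sec:recursion}

\begin{proposition}\label{prop:bern}
Let $A\subset\mathcal G$ be an event determined by $X$, and let $\a$ be flat with $\|\a\|=\one_A$. Let $\w(Y)$ be the concatenation of the top singular vectors of $Y$, and put $Q_1=\frac n\tau\langle B\a,\w(Y)\rangle^2$. Then $Q_1\prec1$, and for every fixed integer $m\ge1$,
\[
\E Q_1^m=(2m-1)!!\,\P(A)+o(1).
\]
\end{proposition}

\begin{proof}
Write the eigenvalues of $\widetilde Y$ as $\sigma_++n^{-2/3}y_j$ with $y_1\ge\dots\ge y_N$. Choose orthonormal eigenvectors $\psi_j$ with $\psi_1=\w(Y)/\sqrt2$. Define
\[
Q_j=\frac{2n}\tau\langle B\a,\psi_j\rangle^2,\qquad\pi=\sum_j\delta_{y_j},\qquad\nu=\sum_jQ_j\delta_{y_j}.
\]
Let $f_\zeta(y)=\im(y-\zeta)^{-1}$, and abbreviate $D=D_{\a\a}$ and $\g=\g_\a$. The spectral theorem gives
\begin{equation}\label{eq:spec}
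\pi(f_\zeta)=2\im S(\zeta),\qquad\nu(f_\zeta)=2\im D(\zeta),\qquad
\g(\zeta)^\top\g(\zeta')=\frac12\int\frac{\nu(\mathrm dy)}{(y-\zeta)(y-\zeta')}.
\end{equation}
Note that $f_{\mathrm i}(y)=(1+y^2)^{-1}$. By Lemma~\ref{lem:rmt}(ii), Lemma~\ref{lem:S} and Proposition~\ref{prop:local}, the variables
\begin{equation}\label{eq:tight}
\pi(f_{\mathrm i}),\qquad\nu(f_{\mathrm i}),\qquad V:=(1+y_1^2)\,\nu(f_{\mathrm i})
\end{equation}
have bounded moments of every order. Since $Q_1\le V$, we get $Q_1\prec1$.

\paragraph{Step 1: an identity for resolvents.}
The matrix $\Pi=\Pi_1-\Pi_2$ anticommutes with $\widetilde Y$. Hence
\[
(z+z')\,G(z)\Pi G(z')=-G(z)\Pi-\Pi G(z').
\]
It follows that $|\g^\top\Pi\g'|\lesssim\sqrt\eps\,(\|\g\|+\|\g'\|)$, where $\g'=\g(\zeta')$. So $\g^\top\Pi_i\g'-\frac12\g^\top\g'\to0$ in every $L^q$.

By \eqref{eq:conv}, the right side of \eqref{eq:sumD}, with all four vectors equal to $\a$, is therefore $\g^\top\g'+o(1)$ in every $L^q$. In the same sense $h_{\a\a}=\one_A+o(1)$, and both \eqref{eq:sumS} and $\sqrt{\tau/n}\,\a^\top G^{\rm off}\g$ tend to $0$. All other factors in \eqref{eq:ibp} have bounded moments. Lemma~\ref{lem:ibp}(b) thus gives
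\begin{align*}
\E\Big[H\prod_{l=0}^mD(\zeta_l)\Big]
&=\E\Big[\one_AHS(\zeta_0)\prod_{l=1}^mD(\zeta_l)\Big]\\
&\quad+\sum_{l=1}^m\E\Big[H\,\g(\zeta_0)^\top\g(\zeta_l)\prod_{l'\ne0,l}D(\zeta_{l'})\Big]+o(1).
\end{align*}

\paragraph{Step 2: continuous test functions.}
Let $\mathcal P$ be the real linear span of the functions $f_\zeta$. In the last identity, take the difference between the values at $\zeta_l$ and $\bar\zeta_l$ for each $l$, and use \eqref{eq:spec}. For fixed $f_0,\dots,f_m\in\mathcal P$ we obtain
\begin{equation}\label{eq:stein}
\begin{aligned}
\E\Big[H\prod_{l=0}^m\nu(f_l)\Big]
&=\E\Big[\one_AH\,\pi(f_0)\prod_{l=1}^m\nu(f_l)\Big]\\
&\quad+2\sum_{l=1}^m\E\Big[H\,\nu(f_0f_l)\prod_{l'\ne0,l}\nu(f_{l'})\Big]+o(1).
\end{aligned}
\end{equation}
Here we may take $H=\Theta(\pi(\chi),\pi(\vartheta))$ with fixed $\Theta\in C_c^\infty(\R^2)$ and $\chi,\vartheta\in\mathcal P$.

Every $f\in C_c(\R)$ is a limit of elements of $\mathcal P$ in the norm $\|f\|_*=\sup_y(1+y^2)|f(y)|$. Indeed, its Poisson integral at height $\delta$ converges uniformly to $f$ as $\delta\to0$, and is $O(\delta/y^2)$ for large $|y|$. The Riemann sums of that integral lie in $\mathcal P$ and converge in $\|\cdot\|_*$.

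We have $|\pi(f)|\le\|f\|_*\pi(f_{\mathrm i})$, $|\nu(f)|\le\|f\|_*\nu(f_{\mathrm i})$ and $\|fg\|_*\le\|f\|_*\|g\|_*$. By \eqref{eq:tight}, each expectation in \eqref{eq:stein} is thus continuous in $(f_0,\dots,f_m,\chi,\vartheta)$, uniformly in $n$. So \eqref{eq:stein} also holds for fixed $f_l,\chi,\vartheta\in C_c(\R)$.

\paragraph{Step 3: isolating the top eigenvalue.}
Fix $L\ge1$ and $0<\delta<1/4$. For $b\in\delta\mathbb Z$ with $|b|\le L+\delta$, let $\vartheta_b(y)=(1-|y-b|/\delta)_+$. These functions sum to at most $1$, and to exactly $1$ on $[-L,L]$. Choose continuous $F_b,\chi_b$ and a smooth $\beta$ with
\begin{gather*}
\one_{[b-\delta,b+\delta]}\le F_b\le\one_{[b-2\delta,b+2\delta]},\qquad
\one_{[b-2\delta,L+1]}\le\chi_b\le\one_{[b-3\delta,L+2]},\\
\one_{[0,1]}\le\beta\le\one_{[-1,3/2]}.
\end{gather*}
Put $H_b=\beta(\pi(\chi_b))\,\pi(\vartheta_b)$. Since $0\le\pi(\vartheta_b)\le\pi(\chi_b)$, this has the form allowed in \eqref{eq:stein}.

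Let $j_*$ be the first index with $y_{j_*}\le L+1$. If $H_b\ne0$, then exactly one $y_j$ lies in $[b-2\delta,L+1]$. It is $y_{j_*}$, and it lies in $(b-\delta,b+\delta)$. In that case
\[
\pi(F_b)=1,\qquad\nu(F_b)=\nu(F_b^2)=Q_{j_*},\qquad H_b\le\vartheta_b(y_{j_*}).
\]
Take every $f_l$ equal to $F_b$ in \eqref{eq:stein}, and sum over the finitely many $b$. With $\bar H=\sum_bH_b\in[0,1]$ we get, for $m\ge0$,
\begin{equation}\label{eq:cut}
\E[\bar HQ_{j_*}^{m+1}]=(2m+1)\,\E[\one_A\bar HQ_{j_*}^m]+o(1).
\end{equation}

On the event $\mathcal F=\{|y_1|\le L,\ y_1-y_2>4\delta\}$ we have $j_*=1$ and $\bar H=1$. Whenever $\bar H\ne0$ we have $Q_{j_*}\le V$, because either $j_*=1$ or $|y_{j_*}|\le L+1<y_1$. So \eqref{eq:cut}, \eqref{eq:tight} and Cauchy--Schwarz give
\[
\big|\E Q_1^{m+1}-(2m+1)\,\E[\one_AQ_1^m]\big|\le C_m\P(\mathcal F^c)^{1/2}+o(1),
\]
with $C_m$ independent of $L$ and $\delta$. Let $n\to\infty$, and then $L\to\infty$ and $\delta\to0$. By Lemma~\ref{lem:rmt}(ii) and (iii), the left side is $o(1)$. Since $Q_1=0$ off $A$, induction on $m$ completes the proof.
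\end{proof}

\subsection{Fixing the number of resampled entries}

Let $\mathcal G_*=\mathcal G_{\lceil k/2\rceil}$. It is contained in $\mathcal G_j$ for all integers $j\ge k/2$. Off $\mathcal G_*$ we have $n^{2/3}(\sigma_1-\sigma_+)\gtrsim\eps^{-2}$. So Lemma~\ref{lem:rmt}(ii) gives
\begin{equation}\label{eq:bad}
\P(\mathcal G_*^c)=O(\eps^q)\qquad\text{for every fixed }q.
\end{equation}

\begin{proposition}\label{prop:fixed}
Let $A\subset\mathcal G_*$ be an event determined by $X$, and let $\a$ be flat with $\|\a\|=\one_A$. Then for every fixed integer $m\ge1$,
\[
\E\langle\a,\Xi\rangle^{2m}=(2m-1)!!\,\P(A)+o(1).
\]
\end{proposition}

\begin{proof}
Let $B_j$ be the matrix in \eqref{eq:B} with $\rho$ replaced by $1-j/M$, also inside $\omega_1$ and $\omega_2$. It is a polynomial of degree $2$ in $j$. Keep $\tau$ at its value for $k$, and put
\[
R_j=\sqrt{n/\tau}\,\langle B_j\a,\w^{[j]}\rangle,\qquad\phi(j)=\E R_j^{2m},\qquad
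I=\big[\lceil k/2\rceil,\min(2k,M)\big].
\]
We have to compute $\phi(k)$.

If each entry is resampled with probability $j/M$, then $j$ is a most likely number of resampled entries, and so has probability at least $1/(M+1)$. Given this number, $(X,Y)$ has the law of $(X,X^{[j]})$. Events of overwhelming probability keep that property under this conditioning. The bound $Q_1\prec1$, which is uniform in the resampling probability, therefore gives $\phi(j)\prec1$ uniformly for integers $j\in I$.

Apply Lemma~\ref{lem:hoeff} with $F=(\sqrt{n/\tau}\,B_j\a)^{\otimes2m}$ and $F'=\w^{\otimes2m}$. It gives $\phi(j)=\sum_dc_d(j)\varpi_d(j)$. Each $c_d$ is a polynomial in $j$ of degree at most $4m$, and $\sum_d|c_d(j)|\le n^{O(1)}$. For integers $j\in I$ and $d>n^{1/3}\log^2n$ we have $\varpi_d(j)\le e^{-\log^2n}$ when $n$ is large. Thus $\phi=P+O(n^{-\infty})$ on $I\cap\mathbb Z$, for a polynomial $P$ of degree at most $n^{1/3}\log^2n+4m$.

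Markov's inequality for polynomials and $|I|\ge k/3$ give
\[
\sup_I|P'|\le\frac{2(\deg P)^2}{|I|}\sup_I|P|\le\frac{n^{0.7}}k\sup_I|P|.
\]
Every point of $I$ is within $1/2$ of an integer in $I$, and $n^{0.7}/k\le1$. Hence $\sup_I|P|\le2\max_{I\cap\mathbb Z}|P|\prec1$. It follows that
\[
|\phi(j)-\phi(k)|\prec n^{0.7}|j-k|/k\qquad(j\in I\cap\mathbb Z).
\]

Now resample each entry with probability $k/M$, and let $K$ be the number of resampled entries. Then $|K-k|\prec\sqrt k$, and $K\in I$ with overwhelming probability. So
\[
\E R_K^{2m}=\E\phi(K)=\phi(k)+O_\prec(n^{0.7}k^{-1/2})=\phi(k)+o(1).
\]
Moreover,
\[
\big||R_K|-\sqrt{Q_1}\big|\lesssim\sqrt{n/\tau}\,\|(B_K-B_k)\a\|\lesssim\sqrt{n/\tau}\,\frac{|K-k|}M\prec n^{-1/2}.
\]
Thus $\E R_K^{2m}=\E Q_1^m+o(1)$, and Proposition~\ref{prop:bern} applies.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
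Put $\Delta_j=r\tau^2+\rho^2(\lambda_+-\lambda_j)$, and define the unit vector
\[
\a_j=(\rho^2\lambda_j+\omega_1^2)^{-1/2}\,(\rho\sigma_j\u_j,\ \omega_1\v_j).
\]
By \eqref{eq:omega}, $B(\rho\sigma_j\u_j,\omega_1\v_j)=(0,\Delta_j\v_j)$. Since $B$ is symmetric,
\begin{equation}\label{eq:final}
\langle\a_j,\Xi\rangle^2=\frac n\tau\cdot\frac{\Delta_j^2}{\rho^2\lambda_j+\omega_1^2}\,\langle\v_j,\v^{[k]}\rangle^2.
\end{equation}
Let $A=\mathcal G_*\cap\{\|\a_1\|_\infty\le n^{-1/3}\}$. By \eqref{eq:bad}, Lemma~\ref{lem:rmt}(iv) and $\eps\ge n^{-1/3}$, we have $\P(A^c)=O(\eps^q)$ for every $q$. Since $\Phi_1\asymp\eps^3$, the event $A^c$ contributes $o(1)$ to each moment of $\langle\v,\v^{[k]}\rangle^2/\Phi_1$. On $A$, \eqref{eq:final} reads
\[
\frac{\langle\v,\v^{[k]}\rangle^2}{\Phi_1}
=\Big(\frac{r\tau^2}{\Delta_1}\Big)^2\,\frac{\rho^2\lambda_1+\omega_1^2}{\rho^2\lambda_++\omega_1^2}\;\langle\a_1,\Xi\rangle^2.
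\]
The prefactor is bounded on $A$, because $\Delta_1\ge r\tau^2/2$ there. It tends to $1$ in probability, because $|\lambda_1-\lambda_+|/\tau^2=\eps^2n^{2/3}|\lambda_1-\lambda_+|$. Proposition~\ref{prop:fixed} for $\a_1\one_A$, together with Cauchy--Schwarz, gives
\[
\E\langle\v,\v^{[k]}\rangle^{2m}/\Phi_1^m\to(2m-1)!!\qquad\text{for every }m\ge1.
\]
The method of moments gives convergence in distribution. Uniform integrability then gives convergence of all positive moments.

For $\u$, use instead $B(\omega_2\u_j,\rho\sigma_j\v_j)=(\Delta_j\u_j,0)$. Finally, if $k\ll n^2$, then $\tau\sim2k/(np)$ and $\omega_i^2\sim\lambda_+$. So $\Phi_i\sim\lambda_+n^3p^2/(4k^3)$, which gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\Psi_n(k)=\E\langle\v,\v^{[k]}\rangle^2$. There are $L$ and $n_0$ such that $\frac12\le\Psi_n(k)/\Phi_1\le2$ whenever $n\ge n_0$ and $k\ge Ln^{5/3}$. Otherwise some sequence with $k\gg n^{5/3}$ would contradict Theorem~\ref{thm:main}. Since $\Phi_1\asymp n^5/k^3$, this settles the range $k\ge Ln^{5/3}$.

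By Lemma~\ref{lem:hoeff} with $F=F'=\v\otimes\v$, the function $\Psi_n$ is nonincreasing. So for smaller $k$ we have $1\ge\Psi_n(k)\ge\Psi_n(\lceil Ln^{5/3}\rceil)\gtrsim L^{-3}$. The proof for $\u$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}]
Let $T=\E[\langle\a,\Xi\rangle^{2m}\mid X]-(2m-1)!!$ and $A_\pm=\mathcal G_*\cap\{\pm T>0\}$. Proposition~\ref{prop:fixed}, applied to $\a\one_{A_\pm}$, gives $\E[T\one_{A_\pm}]\to0$. Hence $\E[|T|\one_{\mathcal G_*}]\to0$, and \eqref{eq:white} follows from \eqref{eq:bad}.

By Lemma~\ref{lem:rmt}(iv), $\|\a_j\|_\infty\le n^{-1/3}$ with overwhelming probability. On the exceptional event, replace $\a_j$ by $N^{-1/2}(1,\dots,1)$. Then \eqref{eq:white}, the method of moments and \eqref{eq:final} give \eqref{eq:profile}. For $\u_j$, use the unit vector proportional to $(\omega_2\u_j,\rho\sigma_j\v_j)$.
\end{proof}

\end{document}
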